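\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmax}{\operatornamewithlimits{arg\,max}}
\allowdisplaybreaks

\begin{document}

\title{Nearly Minimax Mobile Edge Caching with\\ Correlated Demands and History-Dependent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge node has to learn which contents are popular from the requests for those it has cached. These requests are correlated, and the features used to predict them depend on past traffic. This paper determines the long-term regret under both effects, for $N$ nodes that each cache $c$ of $F$ files over $T$ slots with a $d$-dimensional linear hit rate model. For $F\ge2c$, let $r=\min\{F/c,d\}$ and $\ell=\min\{\ln(F/c),d\}$. We give an algorithm whose long-term regret is $O(N\sqrt{c(c+\sqrt{r\ell})\,dT\ln T})$, and a lower bound that matches it within a factor $O((\ln r)^{1/4})$. When $c\ge\sqrt{r\ell}$, the minimax regret is $\Theta(cN\sqrt{dT\ln T})$, which improves the bound stated by Yang \emph{et al.} by a factor $\sqrt{\ln T}$. For much smaller caches, no policy attains their bound. The algorithm is not computationally efficient.
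\end{abstract}

\section{Introduction}
Storing contents at base stations and access points shortens delivery and relieves the backhaul. An edge node (EN) holds only a small part of the library, so the benefit depends on how well it anticipates local demand. Demand differs between locations, changes over time, and is observed only for cached files. Cache placement is therefore a problem of learning from partial feedback.

Yang \emph{et al.} \cite{yang} modeled the expected hit rate of a file as a linear function of $d$ features, with one unknown parameter vector per location. For $N$ ENs with cache size $c$, they stated a regret bound of order $cN\sqrt{dT}\ln T$. Their model has two properties that make it realistic and difficult. The features include past hit rates and caching decisions, so they depend on earlier noise. Also, the demands for different files in a slot need not be independent. The proof in \cite{yang} uses a confidence interval that is valid for features fixed independently of the noise, and so it does not cover the first property.

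Results on linear bandits give valid but larger bounds per EN. Treating a whole cache as one action gives $\tilde O(cd\sqrt T)$ \cite{oful}, where $\tilde O$ hides logarithmic factors. Qin and Zhang \cite{qin} obtained $\tilde O(\sqrt{cFdT})$ for a library of $F$ files. Takemura \emph{et al.} \cite{takemura} obtained $\tilde O(d\sqrt{cT}+cd)$, with a confidence radius that treats the $c$ observations of a slot as separate samples. More is known for $c=1$, where correlation plays no role. With features fixed in advance, Li \emph{et al.} \cite{li} found the rate $\sqrt{dT\ln T\ln F}$ up to iterated logarithms. With history-dependent features and Gaussian noise, Jin \cite{jin} recently found the rate $\min\{F,d\ln F,d^2\}^{1/4}\sqrt{dT}$ up to powers of $\ln(dT)$. This is the closest work to ours. Applied to the $\binom Fc$ possible caches, that rate would give $\tilde O(c^{5/4}d^{3/4}\sqrt T)$.

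In this paper, we show that the minimax long-term regret in the model of \cite{yang}, for $F\ge2c$, is
\[
\tilde\Theta\Big(cN\sqrt{dT}+N\min\{F/c,d\}^{1/4}\sqrt{cdT}\Big).
\]
The first term is the cost of correlation and the second is the cost of history dependence. The two costs add, and they do not multiply. For example, with $c=\sqrt d$ and $F=d^2$, the regret per EN is $\tilde\Theta(d\sqrt T)$, while the exponents of $d$ obtained from \cite{oful}, \cite{qin}, \cite{takemura} and \cite{jin} are $3/2$, $7/4$, $5/4$ and $11/8$. Our upper and lower bounds have the same dependence on $T$, including the logarithm.

We take from Jin \cite{jin} the idea of running exponential weights over sequences of repairs to an estimate, with the exploration bonus counted as reward. Three further steps give the new upper bound. Firstly, regression is damped by a matrix, which limits the influence of noise shared between files. Secondly, repairs are made only at a few random times and along a few random directions. Thirdly, the candidate estimates choose their caches jointly, and their average is rounded with negative correlation. The lower bound combines Jin's hidden-direction construction with feature rescaling as in \cite{li} and correlated copies as in \cite{kveton}.

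Section \ref{model} gives the model. Section \ref{algorithm} describes the algorithm, and Section \ref{analysis} bounds its regret. Section \ref{limits} proves the lower bound, and Section \ref{conclusion} concludes.

\section{System Model and Problem Formulation}\label{model}
\subsection{Network Model}
There are $N$ ENs, a library $\mathcal F=\{1,\dots,F\}$ of unit-size files, and a known number $T$ of slots. In slot $t$, EN $n$ sees a feature vector $x_{f,n,t}\in\mathbb R^d$ for every file. It caches a set $\mathcal F_{n,t}$ of at most $c<F$ files and observes their hit rates $y_{f,n,t}$. Hit rates are bounded, as in \cite{yang}, and we scale them to lie in $[0,1]$.

\subsection{Content Popularity at Different Locations}
Let $\mathcal H_t$ contain everything that happened before slot $t$, together with the features of slot $t$. Write $\E_t=\E[\,\cdot\,|\mathcal H_t]$. We assume that
\begin{equation}\label{linear}
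\mu_{f,n,t}:=\E_t\,y_{f,n,t}=x_{f,n,t}^\top\theta_n^\ast,
\end{equation}
where $\|x_{f,n,t}\|\le\eta$ and $\|\theta_n^\ast\|\le\zeta$ for known $\eta,\zeta>0$. The random numbers that a policy draws in slot $t$ are independent of $\mathcal H_t$ and the hit rates of that slot.

Nothing else is assumed. The features may depend on the past and on $\theta_n^\ast$. The hit rates within a slot may have any joint law, which is unknown and may change with time.

\subsection{Problem Formulation}
The goal is to minimize the regret
\begin{equation}
R(T)=\E\sum_{t,n}\Big(\max_{|\mathcal S|\le c}\sum_{f\in\mathcal S}\mu_{f,n,t}-\sum_{f\in\mathcal F_{n,t}}\mu_{f,n,t}\Big).
\end{equation}
The benchmark knows the expected hit rates. In \cite{yang} it is written with the realized ones, but then linear regret is unavoidable, as two files with independent fair-coin demands and $c=1$ show. The results are stated in terms of
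\begin{gather*}
K=\max\{2,\lfloor F/c\rfloor\},\qquad L=1+\ln(1+\eta^2\zeta^2T/d),\\
r=\min\{K,d\},\quad \ell=\min\{\ln K,d\},\quad h=c+\sqrt{r\ell}.
\end{gather*}
Note that $F\le3cK/2$ and $\ln2\le\ell\le r$. We write $\|u\|_A^2=u^\top Au$, and $A^+$ is the pseudoinverse of $A$.

\section{Correlation-Robust Content\\ Caching Algorithm}\label{algorithm}
Each EN runs its own copy of the algorithm, so we drop the index $n$, and also $t$ where possible. If $T<400\ell dL$, the EN caches arbitrarily. Otherwise it uses the parameters
\begin{equation}\label{parameters}
\kappa^2=\frac{dL}{cT},\quad \pi=\frac{dL}{hT},\quad \alpha=\sqrt{\frac{chT}{dL}},\quad \gamma=\frac{\ell}{h\alpha}.
\end{equation}
Since $h\ge\max\{c,\ell\}$, we then have $\pi\le1/2$, $\alpha\ge20\ell$ and $\gamma c\le1/20$.

\subsection{Predicting Content Hit Rate}
Let $\mathcal P=\{p\in[0,1]^F:\sum_fp_f=c\}$ be the set of fractional caches. For any $p\in\mathcal P$, dependent rounding \cite{rounding} draws a set of exactly $c$ files whose indicators $I_f$ satisfy $\E I_f=p_f$ and $\E I_fI_g\le p_fp_g$ for $f\ne g$. The covariance matrix $(C_{fg})$ of the indicators thus has zero row sums and nonpositive off-diagonal entries. Hence, for any fixed vectors $w_f$,
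\begin{align}
\E\Big\|\sum_f(I_f-p_f)w_f\Big\|^2&=\frac12\sum_{f\ne g}|C_{fg}|\,\|w_f-w_g\|^2\nonumber\\
&\le2\sum_fp_f\|w_f\|^2.\label{round}
\end{align}

Given a positive definite matrix $V$ and $p\in\mathcal P$, define
\begin{equation}\label{matrices}
\begin{aligned}
z_f&=V^{-1/2}x_f,& G&=\textstyle\sum_fp_fz_fz_f^\top,\\
D&=(I+G/\kappa^2)^{-1/2},& H&=DG,
\end{aligned}
\end{equation}
and $\bar H=H(I+H)^{-1}$. The matrices $G,D,H,\bar H$ commute and are positive semidefinite. Let $s_f=z_f^\top Dz_f$, so that $\ip ps=\tr H$. Let $a_f$ be a unit vector with $Dz_f=\|Dz_f\|a_f$.

After the cache has been drawn from $p$, an estimate $\theta$ and the matrix $V$ are updated by
\begin{equation}\label{update}
\begin{aligned}
\xi&=D\textstyle\sum_fI_fz_f(y_f-x_f^\top\theta),\\
\theta'&=\theta+V^{-1/2}(I+H)^{-1}\xi,\\
V'&=V^{1/2}(I+H)V^{1/2}.
\end{aligned}
\end{equation}
The matrix $D$ damps the directions in which the cache is concentrated, because correlated noise does not average out there. It is a matrix analogue of the scalar weights used against corrupted rewards in \cite{he}.

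\begin{Lemma}\label{estimation}
Let $V$, $p$ and $\theta$ be $\mathcal H_t$-measurable, with $x_f^\top\theta\in[0,1]$ for all $f$. Put $u=V^{1/2}(\theta-\theta^\ast)$. Then
\begin{equation}\label{error}
|x_f^\top\theta-\mu_f|\le\alpha s_f+\frac{(a_f^\top u)^2+\|u\|_H^2/\kappa^2}{2\alpha}
\end{equation}
for every file $f$, and
\begin{equation}\label{drift}
\begin{aligned}
\E_t\|\theta'-\theta^\ast\|_{V'}^2\le{}&\|u\|^2-\|u\|_{\bar H}^2\\
&+\kappa^2c+2\ln\det(I+H).
\end{aligned}
\end{equation}
\end{Lemma}
The proof is in the Appendix. By (\ref{drift}), regression controls the term $\|u\|_H^2$ of (\ref{error}). The term $(a_f^\top u)^2$ is large when the features are aligned with the estimation error, and it will be controlled by repairs.

\subsection{Caching Algorithm}
Algorithm \ref{alg} keeps one matrix $V$ and a finite population of candidates. Candidate $i$ has an estimate $\theta_i$ and a weight $q_i>0$, with $\sum_iq_i=1$. The algorithm uses three operations.

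\emph{Placement.} Let $b_f(p)=\min\{1,\alpha s_f\}$ be the bonus of file $f$. Find $p^i\in\mathcal P$, one for each candidate, such that with $p=\sum_iq_ip^i$,
\begin{equation}\label{placement}
p^i\in\argmax_{p'\in\mathcal P}\sum_fp'_f\big(x_f^\top\theta_i+b_f(p)\big)\quad\text{for all }i.
\end{equation}
The bonus is continuous in $p$, and the sets of maximizers are nonempty, convex and compact. A solution therefore exists by Kakutani's fixed point theorem. We fix a measurable choice and write $b=b(p)$.

\emph{Scoring.} Let $\psi_f=x_f$ if $d\le K$. Otherwise let $\psi_f$ be the $f$-th coordinate vector of $\mathbb R^F$. Put $S=\sum_fp_f\psi_f\psi_f^\top$, $\psi^i=\sum_fp^i_f\psi_f$, and
\[
Y_i=(\psi^i)^\top S^+\sum_fI_f\psi_fy_f,\qquad \sigma_i^2=\|\psi^i\|_{S^+}^2.
\]
Here $Y_i$ is the usual unbiased reward estimate \cite{exp4,dani}. Call candidate $i$ \emph{regular} if $16\gamma^2c\sigma_i^2\le1$. Its score is
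\begin{equation}\label{score}
Z_i=2\ip{p^i}{b}+\begin{cases}Y_i+\gamma\sigma_i^2,& i\text{ regular},\\ c,&\text{otherwise}.\end{cases}
\end{equation}

\emph{Branching.} If $K\le5^d$, draw $K$ files independently and uniformly, and let $\mathcal A$ be the list of their vectors $a_f$. Otherwise let $\mathcal A$ be a $\frac12$-net of the unit sphere with at most $5^d$ points. Replace each candidate $i$ by the children
\begin{equation}\label{children}
\theta_i-j\sqrt h\,V^{-1/2}a,\quad a\in\mathcal A,\ \ |j|\le2\zeta\|V\|^{1/2},
\end{equation}
where $j$ is an integer. Divide $q_i$ among the children in proportion to $2^{-|j|}$. Each child receives at least $q_i2^{-|j|}/(3|\mathcal A|)$.

\begin{algorithm}[t]
\caption{Correlation-Robust Edge Caching (one EN)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $V=(dL/\zeta^2)I$. Start with one candidate, $\theta=0$.
\FOR{$t=1,\dots,T$}
\STATE Project every $\theta_i$, in the norm $\|\cdot\|_V$, onto the set $\{\theta:\|\theta\|\le\zeta,\ 0\le x_f^\top\theta\le1\ \forall f\}$.
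\STATE Solve (\ref{placement}). Draw the cache from $p$ by dependent rounding and observe its hit rates.
\STATE Multiply every $q_i$ by $\exp(\min\{1,\gamma Z_i\})$ and normalize.
\STATE With probability $\pi$, branch by (\ref{children}) and keep $V$. Otherwise update $V$ and all $\theta_i$ by (\ref{update}).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{analysis}
\begin{Theorem}\label{upper}
For all $c<F$, $d$ and $T$, Algorithm \ref{alg} satisfies
\[
R(T)\le70N\sqrt{c\big(c+\sqrt{r\ell}\,\big)dTL}+400Nc\ell dL.
\]
\end{Theorem}

\begin{proof}
It suffices to treat one EN. Its regret is at most $cT$, so we may assume $T\ge400\ell dL$. Put
\[
\Lambda=\sqrt{chdTL}=\alpha dL=chT/\alpha.
\]
We bound the growth of $V$, find an accurate line of descent in the population, and show that the algorithm does almost as well as this line.

\emph{1) Growth of $V$.} Comparing eigenvalues gives
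\[
H\preceq\kappa G^{1/2}\preceq I/T+T\kappa^2G/4.
\]
Thus an update satisfies $\tr V'\le(1+1/T)\tr V+dL\eta^2/4$. The initial trace is $d^2L/\zeta^2$, so the trace grows in total by a factor of at most $e(1+\eta^2\zeta^2T/(4d))\le e^L$. By the arithmetic--geometric mean inequality, $\ln\det V$ grows by at most $dL$. That is,
\begin{equation}\label{logdet}
\sum_{t\text{ without branching}}\ln\det(I+H_t)\le dL.
\end{equation}
Given $\mathcal H_t$, a slot has no branching with probability at least $1/2$. Also $\ln\det(I+H)\ge\ln(1+\tr H)\ge\min\{1,\tr H\}\ln2$. Therefore
\begin{equation}\label{trace}
\E\sum_t\min\{1,\tr H_t\}\le3dL.
\end{equation}

\emph{2) A reference candidate.} We follow one candidate $i_t$, starting from the initial one. Let $u_t=V^{1/2}(\theta_{i_t}-\theta^\ast)$ after the projection in slot $t$. If the slot branches, take the $a\in\mathcal A$ that maximizes $|a^\top u_t|$, and let $j_t$ be $a^\top u_t/\sqrt h$ rounded toward zero. Follow the child $(a,j_t)$, which exists because $\|u_t\|\le2\zeta\|V\|^{1/2}$. This reduces $\|\theta-\theta^\ast\|_V^2$ by
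\begin{align}
\Delta_t&=(a^\top u_t)^2-(a^\top u_t-j_t\sqrt h)^2\nonumber\\
&\ge\max\{(a^\top u_t)^2-h,\ hj_t^2\}.\label{drop}
\end{align}
In the other slots put $\Delta_t=j_t=0$. The index $i_t$ is $\mathcal H_t$-measurable, although the algorithm does not know it.

Along this line, $\|\theta-\theta^\ast\|_V^2$ is initially at most $dL$. Projections do not increase it, since they are onto convex sets that contain $\theta^\ast$. Summing (\ref{drift}) over the slots without branching, and using (\ref{logdet}) and $\kappa^2cT=dL$, we obtain
\begin{equation}\label{energy}
\E\sum_t\Big(\Delta_t+\tfrac12\|u_t\|_{\bar H_t}^2\Big)\le4dL.
\end{equation}

Let $\Gamma_t$ be the average of the $c$ largest values of $(a_f^\top u_t)^2$. We claim that
\[
\E_t\max_{a\in\mathcal A}(a^\top u_t)^2\ge\Gamma_t/4.
\]
A random list hits the corresponding $c$ files with probability at least $1-e^{-cK/F}\ge1-e^{-2/3}>1/4$, and its first hit is uniform among them. A net contains a vector with $a^\top u_t\ge\|u_t\|/2$. This proves the claim in both cases.

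By (\ref{drop}), it follows that $\E_t\Delta_t\ge\pi(\Gamma_t/4-h)$. With (\ref{energy}) this gives
\begin{equation}\label{alignment}
\E\sum_t\Gamma_t\le4(4dL/\pi+hT)=20hT.
\end{equation}
A branching lowers the logarithm of the reference weight by at most $\ln(3|\mathcal A|)+|j_t|\ln2\le\ell(4+\Delta_t/h)$. The expected total of these losses is at most
\begin{equation}\label{cost}
\ell(4\pi T+4dL/h)=8\ell dL/h.
\end{equation}

\emph{3) Moments of the scores.} Fix a slot. As $q_i>0$, the support of $p^i$ lies in that of $p$, so $\psi^i$ is in the range of $S$. Since $\mu_f$ is linear in $\psi_f$, we have $\E_tY_i=\ip{p^i}{\mu}$.

Let $\bar Y_i$ be the mean of $Y_i$ over the rounding, with all hit rates fixed. We have $\sum_fp_f((\psi^i)^\top S^+\psi_f)^2=\sigma_i^2$. The Cauchy--Schwarz inequality and (\ref{round}) therefore give
\begin{equation}\label{single}
|\bar Y_i|\le\sqrt c\,\sigma_i,\qquad \E_t(Y_i-\bar Y_i)^2\le2\sigma_i^2.
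\end{equation}
On average over the candidates, $\bar Y_i$ obeys a better bound. Indeed, $\bar Y_i=\ip{p^i}{\tilde y}$, where $\tilde y_f=\psi_f^\top S^+\sum_gp_g\psi_gy_g$ is an orthogonal projection of $y$ in $L^2(p)$. Hence, whatever the correlation,
\begin{equation}\label{common}
\sum_iq_i\bar Y_i^2\le c\sum_fp_f\tilde y_f^2\le c\sum_fp_fy_f^2\le c^2.
\end{equation}
If $\psi_f=x_f$, then $\sigma_i^2\le c\sum_fp^i_f\|x_f\|_{S^+}^2$, whose $q$-average is at most $cd$. Otherwise $\sigma_i^2=\sum_{f:p_f>0}(p^i_f)^2/p_f$, whose $q$-average is at most $F$. In both cases
\begin{equation}\label{leverage}
\sum_iq_i\sigma_i^2\le2cr.
\end{equation}
By Markov's inequality, the candidates that are not regular have total weight at most $32\gamma^2c^2r$. Consequently
\begin{equation}\label{first}
\sum_iq_i\E_tZ_i\le\ip{p}{\mu+2b}+2\gamma cr+32\gamma^2c^3r.
\end{equation}
A regular candidate has $\gamma^2\sigma_i^4\le\sigma_i^2$, and any other has $Z_i^2\le9c^2$. Thus $\E_tZ_i^2\le3(\E_t\bar Y_i^2+3\sigma_i^2+4c^2)$ for all $i$. By (\ref{common}) and (\ref{leverage}),
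\begin{equation}\label{second}
\sum_iq_i\E_tZ_i^2\le18c(c+r).
\end{equation}

We also need that truncation does not cause underestimation:
\begin{equation}\label{optimistic}
\E_t\min\{1,\gamma Z_i\}\ge\gamma\ip{p^i}{\mu+2b}.
\end{equation}
If $i$ is not regular, this holds because $\ip{p^i}{\mu+2b}\le Z_i\le3c<1/\gamma$. If $i$ is regular, put $W=\gamma(Y_i-\bar Y_i)$. By (\ref{single}),
\[
\gamma Z_i\le W+\tfrac14+\tfrac1{16}+\tfrac1{10}\le W+\tfrac12\le1+\tfrac12W^2.
\]
Truncation thus removes at most $\E_tW^2/2\le\gamma^2\sigma_i^2$ in expectation. The term $\gamma\sigma_i^2$ in (\ref{score}) compensates for this.

\emph{4) Comparison with the reference candidate.} For every real $x$, $e^{\min\{1,x\}}\le1+x+x^2$. Line 5 therefore changes the logarithm of the reference weight by at least
\[
\min\{1,\gamma Z_{i_t}\}-\sum_iq_i(\gamma Z_i+\gamma^2Z_i^2).
\]
This weight starts at one and never exceeds one. We sum over $t$ and apply (\ref{cost}) and (\ref{first})--(\ref{optimistic}). The last of these applies to $i_t$ because $i_t$ is $\mathcal H_t$-measurable. The result is
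\begin{align}
&\E\sum_t\ip{p^{i_t}-p}{\mu+2b}\nonumber\\
&\quad\le\frac{8\ell dL}{h\gamma}+20\gamma c(c+r)T+32\gamma^2c^3rT\nonumber\\
&\quad\le28\Lambda+32c\ell dL.\label{master}
\end{align}
The last step uses (\ref{parameters}), $(c+r)\ell\le h^2$ and $cr\ell\le h^3$.

\emph{5) Total regret.} Let $p^\ast\in\mathcal P$ indicate an optimal cache, and let $\hat\mu_f=x_f^\top\theta_{i_t}$. Since $|\hat\mu_f-\mu_f|\le1$, inequality (\ref{error}) remains true with $b_f$ in place of $\alpha s_f$. By (\ref{placement}), $\ip{p^\ast}{\hat\mu+b}\le\ip{p^{i_t}}{\hat\mu+b}$. Applying (\ref{error}) on both sides yields
\[
\ip{p^\ast}{\mu}\le\ip{p^{i_t}}{\mu+2b}+\frac c\alpha\Big(\Gamma_t+\frac{\|u_t\|_H^2}{\kappa^2}\Big).
\]
If $\tr H\le1$, we use $H\preceq2\bar H$ and $\ip pb\le\alpha\tr H$. If $\tr H>1$, we use instead $\ip{p^\ast}{\mu}+2\ip pb\le3c$. In either case,
\begin{align*}
\ip{p^\ast-p}{\mu}\le{}&\ip{p^{i_t}-p}{\mu+2b}\\
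&+(2\alpha+3c)\min\{1,\tr H\}\\
&+\frac c\alpha\Big(\Gamma_t+\frac{2\|u_t\|_{\bar H}^2}{\kappa^2}\Big).
\end{align*}
The left side is the conditional expected regret of the slot. By (\ref{trace}), (\ref{energy}), (\ref{alignment}) and (\ref{master}), the total regret is at most
\begin{align*}
&28\Lambda+32c\ell dL+6\Lambda+9cdL+\frac c\alpha(20hT+16cT)\\
&\quad\le70\Lambda+45c\ell dL.\qedhere
\end{align*}
\end{proof}

For fixed $\eta\zeta$ and $T\ge d^4$, the second term of Theorem \ref{upper} is at most a constant times the first. The regret is then $O(cN\sqrt{dT\ln T})$ whenever $c\ge\sqrt{r\ell}$. This condition holds for every library size if $c\ge d$.

\section{Performance Limits}\label{limits}
We now compare Algorithm \ref{alg} with the best possible policy, which may share data between ENs.

\begin{Theorem}\label{lower}
There are absolute constants $c_0>0$ and $T_0$ with the following property. Let $d\ge3$, $F\ge2c$, $\eta\zeta\ge1$ and $T\ge\max\{d^4,T_0\}$. For every policy there is an instance of the model, with hit rates in $\{0,1\}$, on which
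\[
R(T)\ge c_0N\sqrt{c\Big(c+\sqrt{r\ell/\ln r}\,\Big)dT\ln T}.
\]
\end{Theorem}

\begin{proof}
By rescaling, we may take $\eta=\zeta=1$. We may also assume that the policy always fills its cache. It suffices to bound the average regret of one EN over a random instance. Independent copies then give the factor $N$, since from the viewpoint of one EN the others are internal randomness of the policy. Below, $C$ denotes absolute constants, and $o(1)$ tends to zero as $T\to\infty$, uniformly in the other parameters.

\emph{1) Parameters.} Fix integers $m\ge1$ and $k\ge2$ with $k^m\le K$ and $mk\le(d+1)/2$. Give every file a type $j\in\{1,\dots,k\}^m$, with at least $c$ files of each type. We consider two variants. In the \emph{independent} variant, every file has its own noise, and $\rho=c$. In the \emph{shared} variant, $m=1$, $k=2$, files of the same type have the same noise, and $\rho=2$. In both, a slot yields at most $\rho$ distinct observations.

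We use $B$ blocks of $\tau$ slots, and give the remaining slots zero features. Set
\begin{gather*}
B=\Big\lceil\frac{d\ln T}{2000\,m\sqrt k}\Big\rceil,\qquad \tau=\lfloor T/B\rfloor,\\
\beta=12k^{-1/4},\qquad \epsilon=\frac{k^{1/4}}{48\sqrt{\rho\tau}},\qquad \delta=\epsilon mk^{1/4}.
\end{gather*}
Then $m\sqrt kB\le d\ln T$ and $\tau\ge T/(2B)$, so that
\begin{equation}\label{small}
\epsilon^2m\le\frac{d\ln T}{\rho T},\qquad \rho T\delta^6\le\frac{d^6\ln^3T}{T^2}=o(1).
\end{equation}

\emph{2) A Gaussian game.} Draw $\vartheta\sim\mathcal N(0,\sigma^2I_{d-1})$ with $\sigma^2=1/(d\ln T)$. Suppose that $\vartheta\sim\mathcal N(\bar\vartheta,\Sigma)$ given the record of the earlier blocks. Let the columns of $P$ be $mk$ leading orthogonal eigenvectors of $\Sigma$, scaled so that $P^\top\Sigma P=I$. Split the standard normal vector $P^\top(\vartheta-\bar\vartheta)$ into $z_1,\dots,z_m\in\mathbb R^k$.

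Independently for each group $g\le m$, draw $v_g\sim\mathcal N(\beta z_g,I)$ and a uniform index $J_g\in\{1,\dots,k\}$. Then draw a uniform orthonormal basis $o_{g,1},\dots,o_{g,k}$ subject to $o_{g,J_g}=v_g/\|v_g\|$. For a type $j$, stack $o_{1,j_1},\dots,o_{m,j_m}$ into $o_j\in\mathbb R^{mk}$, and put
\[
w_j=\epsilon\sqrt{1+\beta^2}\,Po_j,\qquad \nu_j=w_j^\top(\vartheta-\bar\vartheta).
\]
Let $\Phi$ be the standard normal distribution function and $\phi=\Phi'(0)<0.4$. Throughout the block, files of type $j$ have the feature vector
\begin{equation}\label{features}
x_j=\Big(\tfrac2{\sqrt3}\big(\tfrac12-\phi w_j^\top\bar\vartheta\big),\ \phi w_j\Big).
\end{equation}
With $\theta^\ast=(\sqrt3/2,\vartheta)$ we have $x_j^\top\theta^\ast=\frac12+\phi\nu_j$. An observation of type $j$ is a variable $U\sim\mathcal N(\nu_j,1)$, and the policy is shown the bit $\mathbf 1\{U>0\}$. The policy is extended arbitrarily to features of norm above one.

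The record consists of the $v_g$, the $J_g$, the bases, the policy's random numbers and decisions, and the observations $U$. Only the $v_g$ and the $U$ contribute to the likelihood of $\vartheta$, and they are linear Gaussian measurements. So the posterior remains Gaussian. Its precision $\Sigma^{-1}$ increases in a block by
\[
P\Big(\beta^2I+\epsilon^2(1+\beta^2)\sum o_jo_j^\top\Big)P^\top,
\]
where the sum is over the observations. Hence $\ln\det\Sigma^{-1}$ increases by at most $mk\beta^2+\epsilon^2m\rho\tau\le145m\sqrt k$.

Let $\lambda$ be the $mk$-th largest eigenvalue of $\Sigma$ at the start of a block. All eigenvalues are at most $\sigma^2$, and at least $d-mk\ge d/3$ of them are at most $\lambda$. Thus
\[
\tfrac d3\ln(\sigma^2/\lambda)\le145m\sqrt k(B-1),
\]
which gives $\lambda\ge\sigma^2T^{-1/4}$. By (\ref{small}), we always have
\begin{equation}\label{norm}
\|w_j\|^2\le145\epsilon^2m/\lambda\le145d^2T^{-3/4}\ln^2T=o(1).
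\end{equation}

\emph{3) Regret in the Gaussian game.} Condition on the record before a block. The vector
\[
\omega_g=\sqrt{1+\beta^2}\,z_g-\beta v_g/\sqrt{1+\beta^2}
\]
is standard normal and independent of $v_g$. Put $\chi_g=\|v_g\|/\sqrt{1+\beta^2}$ and $\omega_{g,l}=o_{g,l}^\top\omega_g$. Then
\begin{equation}\label{planted}
\nu_j=\epsilon\sum_{g=1}^m\big(\beta\chi_g\mathbf 1\{j_g=J_g\}+\omega_{g,j_g}\big).
\end{equation}
By rotation invariance, the bases, the $J_g$, the $\chi_g$ and the standard normal variables $\omega_{g,l}$ are mutually independent. Each $\chi_g$ is the norm of a standard normal vector in $\mathbb R^k$, so $\E\chi_g^2=k$ and $\E\chi_g\ge\frac34\sqrt k$.

Fix $g$ and condition on all of these variables except $J_g$. This fixes the features. Let $\mathbb P_l$ be the law of the block when $J_g=l$. Let $\mathbb P_0$ be its law when the indicator term of group $g$ is deleted from (\ref{planted}). Let $A_l$ be the fraction of the $c\tau$ placements with $j_g=l$, and let $M_l$ be the number of observations with $j_g=l$. Then
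\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_l)=\tfrac12\epsilon^2\beta^2\chi_g^2\,\E_0M_l,\qquad \sum_lM_l\le\rho\tau.
\]
Since $\epsilon\beta\sqrt{\rho\tau}=1/4$, the inequalities of Pinsker and Jensen give
\[
\frac1k\sum_l\E_lA_l\le\frac1k+\frac{\chi_g}{8\sqrt k}\le\frac12+\frac{\chi_g}{8\sqrt k}.
\]
Also $\E\omega_{g,J_g}=0$ and $\E\max_l\omega_{g,l}\le\sqrt{2\ln k}\le2k^{1/4}$. Compared with the type $(J_1,\dots,J_m)$, the expected loss per placement in group $g$ is therefore at least
\[
\epsilon\big(\beta\sqrt k(\tfrac38-\tfrac18)-2k^{1/4}\big)=\epsilon k^{1/4}.
\]

Let $X\ge0$ be the sum of $\max_{j'}\nu_{j'}-\nu_j$ over all placements in all blocks, where $j$ is the type placed. By (\ref{planted}) and Gaussian moment bounds, $\E\max_j|\nu_j|^6\le C\delta^6$ in each block. We conclude that
\begin{equation}\label{moments}
\E X\ge c\tau B\delta,\qquad (\E X^2)^{1/2}\le Cc\tau B\delta.
\end{equation}

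\emph{4) A valid instance.} We make two changes to the game. First, stop at once if $\|\vartheta\|>1/2$, taking $\theta^\ast=0$ in that case. Also stop before the first block in which $\max_j|\nu_j|>1/4$. After stopping, all features and hit rates are zero. By Markov's inequality and (\ref{small}), stopping has probability at most $4/\ln T+CB\delta^6=o(1)$. For large $T$, (\ref{norm}) gives $\|w_j\|\le1/4$. Before stopping we thus have $|w_j^\top\bar\vartheta|\le3/8$, so that $\|x_j\|\le1$ and $\|\theta^\ast\|\le1$.

Second, draw each hit rate as a bit with mean $\frac12+\phi\nu_j$ instead of $\Phi(\nu_j)$. For each observed bit, the environment privately draws $U$ from $\mathcal N(\nu_j,1)$ conditioned on the corresponding sign. It computes $\bar\vartheta$ and $\Sigma$ by the same formulas as before. The result is an instance of (\ref{linear}).

The two means differ by at most $|\nu_j|^3$, and both lie in $[\frac14,\frac34]$. By the chain rule, the divergence of the stopped game from this instance is at most $C\rho T\delta^6=o(1)$. Hence the instance can be coupled with the Gaussian game so that they agree with probability $1-o(1)$. When they agree, the regret is $\phi X$. By (\ref{moments}) and the Cauchy--Schwarz inequality, the average regret for $T\ge T_0$ is at least
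\begin{equation}\label{general}
\frac\phi2\,c\tau B\delta=\Omega\Big(c\sqrt{m\sqrt k\,dT\ln T/\rho}\Big).
\end{equation}

\emph{5) Choice of $m$ and $k$.} In the shared variant, (\ref{general}) is $\Omega(c\sqrt{dT\ln T})$. For the independent variant, let $d'=\lfloor(d+1)/2\rfloor$. If $K\le d'$, take $m=1$ and $k=K$. Otherwise take
\[
m=\min\{\lfloor\ln K/\ln d'\rfloor,\lfloor d'/2\rfloor\},\qquad k=\lfloor d'/m\rfloor,
\]
so that $m\sqrt k\ge\sqrt{md'/2}$. Both choices are admissible and give $m\sqrt k=\Omega(\sqrt{r\ell/\ln r})$. Taking the variant with the larger value of (\ref{general}) proves the theorem.
\end{proof}

For fixed $\eta\zeta$, under the conditions of Theorem \ref{lower}, the two theorems differ by a factor $O((\ln r)^{1/4})$. They agree up to a constant when $c\ge\sqrt{r\ell}$. Up to logarithmic factors, the order $cN\sqrt{dT}$ stated in \cite{yang} is thus attainable exactly when $c\gtrsim\min\{F^{1/3},\sqrt d\}$. Theorem \ref{lower} also shows that, for $c\gg d$, a bound of order $d\sqrt{cT}$ as in \cite{takemura} requires some restriction on the dependence within a slot.

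\section{Conclusion}\label{conclusion}
We have bounded the regret of location-differentiated caching with arbitrarily correlated demands and history-dependent features. For long horizons, the bounds determine the minimax regret up to a constant when $c\ge\sqrt{r\ell}$, and up to a factor $O((\ln d)^{1/4})$ for every $c\le F/2$. We have not removed this last factor for small caches. The population in Algorithm \ref{alg} also grows exponentially with the number of branchings, and an efficient algorithm with the same regret is left for future work.

\appendix[Proof of Lemma \ref{estimation}]
The prediction error is $z_f^\top u=z_f^\top Du+z_f^\top(I-D)u$. Since $0\prec D\preceq I$, we have $\|Dz_f\|^2\le s_f$. So the first term is at most $\sqrt{s_f}\,|a_f^\top u|$ in absolute value. For the second term, note that
\[
D^{-1}(I-D)^2\preceq D^{-1}(I-D^2)=D(D^{-2}-I)=H/\kappa^2.
\]
By the Cauchy--Schwarz inequality, its absolute value is at most $\sqrt{s_f}\,\|u\|_H/\kappa$. Now (\ref{error}) follows from the inequality $\sqrt s(x+x')\le\alpha s+(x^2+x'^2)/(2\alpha)$.

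For (\ref{drift}), put $Q=(I+H)^{-1}$. By (\ref{update}),
\[
\|\theta'-\theta^\ast\|_{V'}^2=\|u\|^2+\|u\|_H^2+2u^\top\xi+\|\xi\|_Q^2.
\]
We have $\E_t\xi=-DGu=-Hu$ and $H-HQH=\bar H$. The conditional expectation of the right side is therefore
\[
\|u\|^2-\|u\|_{\bar H}^2+\E_t\|\xi+Hu\|_Q^2.
\]
Write $\xi+Hu=\xi_1+\xi_2$, where
\begin{align*}
\xi_1&=\textstyle\sum_fp_fDz_f(y_f-\mu_f),\\
\xi_2&=\textstyle\sum_f(I_f-p_f)Dz_f(y_f-x_f^\top\theta).
\end{align*}
Given all hit rates, $\xi_2$ has mean zero, so the cross term vanishes in expectation.

The matrix with columns $\sqrt{p_f}Dz_f$ has squared operator norm $\|DGD\|\le\kappa^2$. Hence, for every realization of the hit rates,
\[
\|\xi_1\|_Q^2\le\|\xi_1\|^2\le\kappa^2\sum_fp_f(y_f-\mu_f)^2\le\kappa^2c.
\]
Finally, $|y_f-x_f^\top\theta|\le1$ and $DGD\preceq H$. By (\ref{round}),
\[
\E_t\|\xi_2\|_Q^2\le2\tr(QDGD)\le2\tr\bar H\le2\ln\det(I+H),
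\]
where the last step uses $x/(1+x)\le\ln(1+x)$. Adding the two bounds proves (\ref{drift}).

\end{document}
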